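# EXACT REGRET TAILS AND THE CRITICAL EXPECTATION DEFECT IN K-ARMED SOFTMAX GRADIENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax gradient bandit finds the best arm almost surely, yet rare runs can decide its mean regret. We determine the asymptotic distribution of its regret for any number of arms, bounded IID rewards with a unique optimum, a constant baseline and any constant learning rate $\eta$. The centered regret is Gaussian on the scale $\sqrt{\log T}$. The remaining results need two nondegeneracy conditions, which hold for every such Bernoulli instance with zero baseline and positive second-best mean. From just above the Gaussian scale up to linear regret, the right tail is asymptotically Pareto with index $\eta_c/\eta$, for an explicit instance-dependent rate $\eta_c$. We identify its prefactor as a harmonic function of the initialization times a moment of independent self-similar processes. This gives the leading term of expected regret at every rate, including the constant in the polynomial regime. At $\eta_c$, the expected logarithmic coefficient exceeds the typical one by the harmonic function times a closed product over the arms. As the smallest gap $\Delta$ shrinks, this excess can be of order at least $\Delta^{1-K}$, against a typical coefficient of order $\Delta^{-1}$.

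## 1 Introduction

The softmax gradient bandit is the one-state case of REINFORCE (Williams, 1992). It converges almost surely at every constant learning rate (Mei et al., 2024; Robertson et al., 2025), while its expected regret may be logarithmic or polynomial (Baudry et al., 2025).

Anonymous (2026) located the boundary between these behaviors over a class of instances and found a third behavior on it. In one two-arm family with two-point rewards, the mean regret at the critical rate is logarithmic, but its coefficient is larger than the one seen on almost every path. That work leaves open whether this *expectation defect* extends to other rewards.

Safety, the defect and the reliability of a learning curve are all properties of the distribution of regret. This paper studies that distribution directly. Tail exponents would not suffice: at criticality the exponent is one, and the size of the defect is the constant in front of the tail.

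**Contributions.** Throughout, rewards are bounded and IID, the best arm is unique, and the rate and baseline are constant. All results except the central limit theorem also use conditions (C1)–(C2) of Section 2.

- **An exact tail at every rate.** The time spent away from the best arm, measured by square occupancy, exceeds $w$ with probability $(a_\eta+o(1))w^{-\eta_c/\eta}$. We identify $a_\eta$ for every $K$ and initialization (Section 4).
- **The distribution of regret.** Regret has a Gaussian bulk and a Pareto right tail that extends to the linear scale (Section 5).
- **The mean in all three regimes.** We obtain its leading term below, at and above $\eta_c$. The critical defect is positive and has a product formula. Clearly inferior arms can enlarge it by a factor of order $1/\Delta$ each (Section 6).
- **Tuning and evaluation.** Over a compact range around $\eta_c$, the best rate for horizon $T$ lies an explicit multiple of $(\log T)^{-1/2}$ below $\eta_c$. At $\eta_c$, averaging $T^\varsigma$ runs reveals the fraction $\min\{\varsigma,1\}$ of the defect (Section 7).

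**The mechanism behind the results.** In a long failure, a second-best arm takes nearly all the probability. The inverse weights $e^{-\theta_i}$ of the other $K-1$ arms then decouple into independent self-similar Markov processes. Calendar time is the integral of their product, and the failure ends when the best arm's process reaches zero. The coupled dynamics before the failure contribute a single factor, the harmonic function.

## 2 Model and the distribution question

There are $K\ge2$ arms with independent, bounded IID rewards $Y^{(i)}$ and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_i=\mu_1-\mu_i$ and $\Delta=\Delta_2$. For a rate $\eta>0$ and baseline $b\in\mathbb R$, the algorithm draws $I_t\sim p_t$, observes its reward $Y_t$, and updates

$$
p_t=\operatorname{softmax}(\theta_t),\qquad \theta_{t+1}=\theta_t+\eta(Y_t-b)(e_{I_t}-p_t).\tag{1}
$$

The initialization $\theta_0$ is deterministic. The sum of the logits is conserved, and we normalize it to zero. A subscript, as in $\mathbb P_\theta$, indicates another starting point.

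**Cumulative loss.** Let $\widehat R_T=\sum_{t<T}\Delta_{I_t}$ and $R_T=\mathbb E\widehat R_T$. Write $q_t=1-p_{1,t}$ and $r_t=\sum_i\Delta_ip_{i,t}$. The best logit has drift $\eta p_{1,t}r_t$, so

$$
R_T=\frac{\mathbb E\theta_{1,T}-\theta_{1,0}}{\eta}+\Delta\,\mathbb EH_T,\qquad H_T=\frac1\Delta\sum_{t<T}q_tr_t.\tag{2}
$$

We call $H_T$ the *square occupancy*, since it equals $\sum_{t<T}q_t^2$ when $K=2$. The typical logarithmic coefficient will be $m_\eta=(K-1)/(K\eta)$.

**The critical rate.** Define

$$
\phi_i(v)=\mathbb Ee^{-v(Y^{(i)}-b)}-1+v(\mu_2-b).\tag{3}
$$

The function $\phi_1$ is convex, with $\phi_1(0)=0$ and $\phi_1'(0)=-\Delta$. We use two conditions.

- **(C1)** Either $b<\mu_2$ or $\mathbb P(Y^{(1)}<b)>0$.
- **(C2)** We have $b\ne\mu_2$, and all arms with mean $\mu_2$ have the same reward law.

Condition (C1) holds exactly when $\phi_1$ has a positive root $\lambda$. The root is unique and $\phi_1'(\lambda)>0$. Set

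$$
\eta_c=\lambda/K,\qquad \kappa=\eta_c/\eta,\qquad \alpha=K\kappa.\tag{4}
$$

Without (C1), $H_\infty$ has all moments and there is no power tail (Appendix B.2). The second part of (C2) is automatic if the second-best arm is unique. For Bernoulli rewards with $b=0$ and $\mu_2>0$, both conditions hold and $\lambda/(1-e^{-\lambda})=\mu_1/\mu_2$.

## 3 Positioning relative to prior work

**Orders of growth and exact laws.** Jia & Ouyang (2026) prove logarithmic regret for $K$ arms at small rates. Anonymous (2026) finds the sharp class ceiling and the coefficient $m_\eta$ below it. The equation $\phi_1(\lambda)=0$ comes from that paper's lower bound. Our $\eta_c$ is specific to the instance, and equals their ceiling on their signed two-arm family.

Table 1: Comparison with Anonymous (2026). The last column assumes a constant rate and baseline, and (C1)–(C2).

| Question | Anonymous (2026) | Here, for every $K$ |
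|---|---|---|
| Regret distribution | Almost-sure coefficient | Gaussian limit; Pareto tail with its constant |
| Subcritical mean | $m_\eta\log T$ to leading order, below the class ceiling | $m_\eta\log T+O(1)$ for all $\eta<\eta_c$ |
| Critical defect | One two-arm family | General rewards; product formula |
| Supercritical mean | Polynomial lower bounds; exact order in that family | Exact equivalent |

Their safety and allocation theorems allow predictable baselines, which we do not treat. Their two-arm critical expansion also has a sharper remainder than ours.

**Regret distributions of other algorithms.** Fan & Glynn (2021; 2022) obtain tail exponents and central limit theorems for UCB-type and Thompson sampling algorithms. Recent preprints use self-similar Markov processes for Thompson sampling (arXiv:2612.47415) and a Markov process limit for Tsallis-INF (arXiv:2612.42828). We know of no earlier exact tail equivalent for the gradient bandit, even with two arms.

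**What is imported.** Decomposition (2) follows Baudry et al. (2025). From Anonymous (2026) we take the harmonic limit of a power moment, the use of a small power to correct a larger one, and the insertion of zero rewards. Our global potential is a slowly bending version of the logarithm of the product potential of Jia & Ouyang (2026). The amplification of an early lead by inferior arms was observed in a diffusion model by Lattimore (2026).

The probabilistic background is the tail theory of Kesten (1973) and Goldie (1991), the representation of Lamperti (1972), and the Cramér tilt of self-similar processes (Rivero, 2005). Product clocks appear in Jacobsen & Yor (2003), and self-similar limits of one-dimensional chains in Bertoin & Kortchemski (2016).

## 4 The exact tail of square occupancy

The prefactor has two parts. The first is

$$
h_\eta(\theta)=\lim_{n\to\infty}\mathbb E_\theta\,e^{-\alpha\theta_{1,n}}.\tag{5}
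$$

For the second, take independent positive processes $X_i$, $i\ne2$. Process $X_i$ moves at constant velocity $\eta(\mu_2-b)$. At rate $1/X_i$ it draws a fresh reward and is multiplied by $e^{-\eta(Y^{(i)}-b)}$. Let $\mathbf P_y$ be their joint law from $y$, with $X_1$ stopped at the time $\zeta$ when it reaches zero. Put

$$
\Pi_s=\prod_{i\ne2}X_i(s),\qquad A_s=\int_0^s\Pi_u\,du.
$$

Under the tilted law $\mathbf P^\uparrow_y$, the jump intensity of $X_1$ is reweighted by $e^{-\lambda(Y^{(1)}-b)}$. The tilted processes never reach zero, and they can be started there (Appendix C.1). Define

$$
\mathfrak c_\eta=\frac1K\,\mathbf E_0^\uparrow\!\left[X_1(1)^{-\alpha}\,\Pi_1\,A_1^{\kappa-1}\right],\qquad a_\eta=\mathfrak c_\eta\,h_\eta(\theta_0).\tag{6}
$$

**Theorem 1 (Exact tail).** *Assume (C1)–(C2). The limit $h_\eta$ exists and is a finite, strictly positive harmonic function for (1). The constant $a_\eta$ is positive, finite and continuous in $\eta$. For every $\varepsilon\in(0,1)$, as $w\to\infty$,*

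$$
w^\kappa\,\mathbb P(H_T>w)\longrightarrow
\begin{cases}
a_\eta,&(1+\varepsilon)w\le T\le\infty,\\
0,&T\le(1-\varepsilon)w.
\end{cases}\tag{7}
$$

*Both limits are uniform over the indicated $T$ and over $\eta$ in compact subsets of $(0,\infty)$.*

**Proof idea.** There are three steps.

*Long failures must be deep.* A potential $F$ measures the logarithm of the recovery time. Its drift shows that occupancy $w$ requires $e^{-\theta_1}$ to reach order $w^{1/K}$, up to a negligible event.

*Deep failures have one shape.* Weight paths by $e^{-\alpha\theta_1}$. When $e^{-\theta_1}$ first reaches a large level $L$, the total weight is close to $h_\eta(\theta_0)$. Shortly afterwards, nearly all of it sits on states where a second-best arm leads and every other inverse weight has order $L$.

*The arms then decouple.* From those states, the rescaled remaining occupancy converges to $A_\zeta$. Finally, $\mathbf P_y(A_\zeta>1)\sim\mathfrak c_\eta y_1^\alpha$ as $y\to0$ with comparable coordinates. This depends on $y$ only through the weight already in use, so the distribution of the entry state is never needed. Appendices A–C give the proof.

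## 5 The distribution of regret

**Theorem 2 (Gaussian bulk and Pareto tail).** *Fix any $\eta>0$.*

1. *Without (C1) or (C2), as $T\to\infty$,*

$$
\frac{\widehat R_T-m_\eta\log T}{\sqrt{\log T}}\ \Rightarrow\ \mathcal N\!\left(0,\ \frac1{K\eta}\sum_{i>1}\frac{\operatorname{Var}Y^{(i)}+(\mu_1-b)^2}{\Delta_i}\right).\tag{8}
$$

2. *Assume (C1)–(C2). If $z_T/\sqrt{\log T\log\log T}\to\infty$ and $\limsup z_T/T<\Delta$, then*

$$
\mathbb P\big(\widehat R_T-m_\eta\log T>z_T\big)\sim a_\eta\,(z_T/\Delta)^{-\kappa}.\tag{9}
$$

*If instead $\liminf z_T/T>\Delta$, this probability is $o(T^{-\kappa})$.*

The Gaussian law shows no transition at $\eta_c$. Raising the rate lowers both its center and its variance, while the tail index $\kappa$ falls. Typical runs therefore keep improving after the mean has become polynomial. The cutoff at $\Delta T$ reflects the fact that the dominant failures play a second-best arm.

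## 6 Expected regret at every learning rate

Put $\Phi_\kappa(T)=\int_1^Tw^{-\kappa}dw$ and $m_*=m_{\eta_c}=(K-1)/\lambda$.

**Theorem 3 (Mean regret and the critical defect).** *Assume (C1)–(C2). For every compact $J\subset(0,\infty)$ and $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that, for all $T\ge2$ and $\eta\in J$,*

$$
\big|R_T-m_\eta\log T-\Delta a_\eta\Phi_\kappa(T)\big|\le\varepsilon\,\Phi_\kappa(T)+C_\varepsilon.\tag{10}
$$

*In particular:*

- *if $\eta<\eta_c$, then $R_T=m_\eta\log T+O(1)$;*
- *if $\eta>\eta_c$, then $R_T\sim\Delta a_\eta T^{1-\kappa}/(1-\kappa)$;*
- *if $\eta=\eta_c$, then $R_T\sim(m_*+d_*)\log T$, where*

$$
d_*=\Delta a_{\eta_c}=\Delta\,h_{\eta_c}(\theta_0)\,\frac{(K-2)!}{\lambda\phi_1'(\lambda)}\prod_{k=2}^{K-1}\frac{\phi_{k+1}(\lambda/K)}{-\phi_1(k\lambda/K)}>0.\tag{11}
$$

For $K=2$ the product is empty. On the signed family, (11) then reduces to the coefficient in Theorem 4 of Anonymous (2026). Uniformity in (10) also gives their crossover profile for every $K$. If the rate depends on the horizon and $(1-\kappa)\log T\to z$, then $R_T/\log T\to m_*+d_*(e^z-1)/z$, with the ratio read as one at $z=0$.

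**What additional arms do.** Each arm beyond the second contributes one factor to (11). When that arm is clearly inferior and $\Delta$ is small, the numerator has order $\Delta$ and the denominator has order $\Delta^2$. The harmonic function need not offset these factors.

**Proposition 4 (The defect can dominate).** *Fix $K\ge3$, reward laws for arms $2,\dots,K$ with $\mu_2>\mu_3$, a baseline $b\ne\mu_2$, and an initialization with $\theta_{2,0}>\theta_{1,0}$. Let the law of arm 1 vary on a fixed bounded interval so that $\Delta\downarrow0$. Then, for some $c>0$ and all small $\Delta$,*

$$
m_*\asymp\Delta^{-1},\qquad d_*\ge c\,\Delta^{1-K}.
$$

The critical rate thus retains logarithmic expected regret, but rare runs can account for almost all of the leading coefficient.

## 7 Finite horizons and finite samples

**Choosing the rate.** Moving toward $\eta_c$ from below reduces typical regret and increases the contribution of failures. Theorem 3 determines the balance.

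**Corollary 5 (Best constant rate).** *Assume (C1)–(C2), and let $J\subset(0,\infty)$ be a compact interval with $\eta_c$ in its interior. Any minimizers $\eta_T$ of $R_T$ over $J$ satisfy*

$$
1-\frac{\eta_T}{\eta_c}\sim\sqrt{\frac{d_*}{m_*\log T}},\qquad \min_{\eta\in J}R_T=m_*\log T+(2+o(1))\sqrt{m_*d_*\log T}.
$$

**Reading an average over runs.** A sample mean includes only those failures that the sample is large enough to contain.

**Corollary 6 (Visibility of the defect).** *Assume (C1)–(C2) and $\eta=\eta_c$. Average $\widehat R_T/\log T$ over $n_T$ independent runs, where $\log n_T/\log T\to\varsigma\in(0,\infty)$. This average converges in probability to $m_*+\min\{\varsigma,1\}\,d_*$.*

## 8 Discussion and Limitations

Under (C1)–(C2), one tail law accounts for the critical rate, the expectation defect, the crossover and the polynomial regime. The defect arises because a Pareto tail of index one, cut off at the horizon, has a logarithmic mean.

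The results are asymptotic for a fixed instance, and we give no convergence rate in (7). The factor $h_\eta$ is characterized as a limit, without a closed form. We do not describe the transition between (8) and (9).

Adaptive rates, adaptive baselines and multiple optimal arms are not covered. The tail results also exclude $b=\mu_2$, where the limit processes can live on a lattice, and second-best ties between different laws, where the constant can depend on which tied arm leads.

## A A GLOBAL POTENTIAL AND CONCENTRATION OF THE LOGITS

In all proofs we subtract $b$ from the rewards, so that $b=0$. Write $\delta f=f(\theta_{t+1})-f(\theta_t)$ and $\mathsf Df=\mathbb E_t\delta f$, where $\mathbb E_t$ conditions on the past. Constants $c,C>0$ are uniform over $\eta$ in a compact interval $J$. In statements about $\mathbb P_\theta$ they do not depend on $\theta$. Elsewhere they may depend on $\theta_0$. This appendix uses neither (C1) nor (C2).

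Set

$$
x_i=e^{-\theta_i},\qquad Z=\sum_ie^{\theta_i},\qquad \omega=\sum_{j>1}(\mu_2-\mu_j)p_j,\qquad \psi_i(v)=\phi_i(\eta v).
$$

Then $\prod_ix_i=1$, $x_ip_i=1/Z\le1/K$ and $r=\Delta q+\omega$. In particular, $x_1\ge1$ implies $q\ge1/2$. From (1),

$$
|\delta\theta_i|\le C,\qquad \mathbb E_t|\delta\theta_i|\le Cp_i(1-p_i),\qquad \mathsf D\theta_i=\eta p_i(r-\Delta_i).\tag{12}
$$

For bounded $v\ge0$, separating $I_t=1$ from $I_t\ne1$ gives

$$
\mathbb E_te^{-v\delta\theta_1}-1=p_1[\psi_1(vq)-v\eta\omega+O(\eta^2p_1)]=p_1[\psi_1(v)-v\eta\omega+O(p_1)].\tag{13}
$$

By (12), the left side is also $O(p_1q)$, and it is at most $-v\eta p_1r+Cv^2p_1q$. Hence, for any sufficiently small fixed $v_0>0$,

$$
\mathsf Dx_1^{v_0}\le-c\,x_1^{v_0}p_1q.\tag{14}
$$

### A.1 The potential

For small $\gamma>0$ and $z_j=\theta_j-\theta_1$, define

$$
G(z)=\int_{-\infty}^z\min\{1,e^{1+\gamma y}\}\,dy,\qquad F=\sum_{j>1}G(z_j),\qquad \Gamma=\sum_{j>1}G'(z_j),\qquad \rho=p_1q\Gamma.
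$$

**Lemma 7.** *For all small $\gamma$, with constants independent of $\gamma$,*

$$
\delta F=-(1+\Gamma)\delta\theta_1+\mathcal R,\qquad |\mathcal R|\le C,\qquad \mathbb E_t|\mathcal R|\le C\gamma p_1,\tag{15}
$$

$$
|\delta F|\le C,\qquad \mathbb E_t|\delta F|\le C\rho,\qquad \mathsf DF\le-c\rho.\tag{16}
$$

*Proof.* We have $0\le G''\le\gamma G'$ almost everywhere, and $G'$ changes by a bounded factor in one step. The first-order Taylor remainder for $G(z_j)$ is therefore at most $C\gamma G'(z_j)(\delta z_j)^2$. By conservation of the logit sum, the first-order terms add to

$$
-(1+\Gamma)\delta\theta_1-\sum_{j>1}(1-G'(z_j))\,\delta\theta_j.
$$

The $j$th remainder and the $j$th summand both vanish unless $z_j\le-1/\gamma+C$. In that case $p_j\le Ce^{-1/\gamma}p_1\le C\gamma p_1$. Now (12) gives (15).

If $p_1\le2/3$, some $z_j\ge-\log(2K)$. Thus $\Gamma\ge1$ for small $\gamma$, and $\rho\asymp p_1$. Since $\mathsf D\theta_1\ge cp_1$, (15) implies (16).

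If $p_1>2/3$, then $\mathsf Dz_j\le\eta r(p_j-p_1)\le-cq$ and $\mathbb E_t|\delta z_j|\le Cq$ for every $j>1$. Hence $\mathsf DF\le(-c+C\gamma)q\Gamma$ and $\mathbb E_t|\delta F|\le Cq\Gamma$. This proves (16). □

By (16), there is $\beta_0>0$, independent of $\gamma$, such that

$$
\mathsf De^{\beta_0F}\le-c\rho\,e^{\beta_0F}.\tag{17}
$$

From now on $\gamma\le\min\{1,\beta_0/4\}$ is fixed and small, and constants may depend on it. The definitions and $z_+\le G(z)\le z_++2/\gamma$ give

$$
e^F\asymp\prod_{j>1}\max\{1,p_j/p_1\}=x_1\prod_{j>1}\max\{x_1,x_j\},\qquad e^F\ge\frac1{Kp_1},\qquad \min\{F,\Gamma\}\ge cq^\gamma.\tag{18}
$$

Consequently $q^2\le C\rho e^F$. Also $F\le Cq^\gamma$ when $p_1\ge1/2$.

### A.2 From height to occupancy

**Lemma 8.** *Fix $\beta>0$. Suppose a stopping time $\sigma\le\infty$ satisfies $\mathbb P_\theta(e^{F_t}\ge y\text{ for some }t<\sigma)\le\mathsf By^{-\beta}$ for all $y\ge1$. Then $\mathbb P_\theta(H_\sigma>w)\le C\mathsf Bw^{-\beta}$ for $w\ge2$.*

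*Proof.* Let $H^{(n)}$ be the part of $H_\infty$ accumulated while $F\in[n,n+1)$. Sum (17) from the first visit to this level and use $qr\le C\rho e^F$. This gives $\mathbb E_\theta H^{(n)}\le Ce^n$ for every $\theta$. The increments of $H$ are bounded, so Markov's inequality and repeated use of the strong Markov property give $\mathbb P_\theta(H^{(n)}>ue^n)\le2e^{-cu}$.

Put $N=\lceil\log w\rceil$. If $H_\sigma>w$, then either $F$ reaches $N$ before $\sigma$, or some level $n<N$ is visited before $\sigma$ and has $H^{(n)}>cwe^{-(N-n)/2}$. Conditioning at the first visit bounds the probability by

$$
\mathsf Be^{-\beta N}+2\mathsf B\sum_{0\le n<N}e^{-\beta n}\exp(-ce^{(N-n)/2})\le C\mathsf Bw^{-\beta}.\qquad\square
$$

Combining this with (17),

$$
\mathbb P_\theta(H_\infty>w)\le C\,(e^{F(\theta)}/w)^{\beta_0}.\tag{19}
$$

### A.3 Logit concentration at every rate

**Lemma 9.** *Almost surely, $p_{1,t}\to1$ and $x_{1,t}\to0$. For $i>1$, $T\ge1$ and $y\ge0$,*

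$$
\mathbb P\big(|\theta_{i,T}+K^{-1}\log T|>y\big)\le Ce^{-cy}.
$$

*Proof.* Treating $p_1\ge1/2$ and $p_1<1/2$ separately shows that $F\le C\rho^{\gamma/(1+\gamma)}e^{2\gamma F}$. Hölder's inequality and (17) give $\mathbb EF_t\le C(\mathbb E\rho_t)^{\gamma/(1+\gamma)}$. By (16),

$$
\mathbb EF_{t+1}\le\mathbb EF_t-c(\mathbb EF_t)^{1+1/\gamma},
$$

so $\mathbb EF_t\le C(1+t)^{-\gamma}$. The supermartingale $F$ therefore tends to zero. Thus every $z_j\to-\infty$, which proves the almost-sure claims. The maximal inequality and (18) also give

$$
\mathbb P\Big(\sup_{s\ge t}q_s>u/(1+t)\Big)\le Cu^{-\gamma}.\tag{20}
$$

Put $E_i=\theta_{i,T}+K^{-1}\log T$. We first bound its lower tail. For $i>1$,

$$
x_i^K=\prod_k(p_k/p_i)\le p_i^{1-K}q^{K-2}.
$$

With $\nu=1/(K-1)$, it follows that $\mathsf Dx_i^{K\nu}\le Cx_i^{K\nu}p_i\le Cq^{1-\nu}$. For each $2^k\le T$, apply (20) at $t=2^k-1$ with $u=e^y(T/2^k)^{\nu/2}$. Outside an event of probability $Ce^{-\gamma y}$, summing over dyadic blocks gives

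$$
\sum_{t<T}q_t^{1-\nu}\le Ce^yT^\nu.
$$

Stop just before this predictable sum exceeds its bound, and apply Markov's inequality. We obtain $\mathbb P(x_{i,T}^{K\nu}>e^{2y}T^\nu)\le Ce^{-\gamma y}$, an exponential lower tail for $E_i$.

For the upper tail, use $e^{\gamma z_i}\le CFe^{\gamma F}$. Cauchy–Schwarz gives $\mathbb Ee^{\gamma z_{i,T}/2}\le CT^{-\gamma/2}$, so $z_{i,T}+\log T$ has an exponential upper tail. The identity

$$
2E_i=(z_{i,T}+\log T)-\sum_{k\notin\{1,i\}}E_k
$$

completes the proof. □

## B THE HARMONIC FUNCTION AND ENTRY INTO A LONG FAILURE

Assume (C1)–(C2). Let $B=\{j:\mu_j=\mu_2\}$ and $\tau_L=\inf\{t:x_{1,t}\ge L\}$, and abbreviate $h=h_\eta$. After splitting $J$ into finitely many intervals, we may fix $v_0$ as in (14), and $v_1,\beta$, so that throughout $J$,

$$
\max\{v_0,\alpha-1\}<v_1<\alpha,\qquad \kappa<\beta<\frac{\alpha}{K-1/2}.
$$

### B.1 Upper and lower barriers

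For $\nu\in(0,1)$, put $\bar\theta=|B|^{-1}\sum_{j\in B}\theta_j$ and $W=\sum_{k\notin B}e^{\nu(\theta_k-\bar\theta)}$.

**Lemma 10.** *For suitable positive $\nu,C_1,C_2,C_3$, the functions*

$$
\overline h=x_1^\alpha+C_1x_1^{v_1}+C_2x_1^{v_0},\qquad \underline h=x_1^\alpha(1-C_3W)_+
$$

*satisfy*

$$
\mathsf D\overline h\le-c\big(x_1^\alpha p_1\omega+|\mathsf Dx_1^\alpha|\big),\qquad \mathsf D\underline h\ge0.\tag{21}
$$

*The limit $h$ exists, is harmonic and strictly positive, and satisfies $\underline h\le h\le\overline h$.*

*Proof. Upper barrier.* Since $\psi_1(v_1)<0$ and $p_1\le1/x_1$, (13) gives $\mathsf Dx_1^{v_1}\le-cx_1^{v_1}p_1$ for large $x_1$. For bounded $x_1$, this drift is at most $Cx_1^{v_0}p_1q$. By (14), for large $C$,

$$
\mathsf D(x_1^{v_1}+Cx_1^{v_0})\le-cx_1^{v_1}p_1q
$$

everywhere. Moreover,

$$
\mathsf Dx_1^\alpha=-\lambda x_1^\alpha p_1\omega+O(x_1^{v_1}p_1q).
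$$

For $x_1\ge1$, this follows from (13), $\psi_1(\alpha)=0$ and $x_1^\alpha p_1\le x_1^{v_1}$. For $x_1<1$, both $\mathsf Dx_1^\alpha$ and $x_1^\alpha p_1\omega$ are $O(x_1^\alpha p_1q)$. The two displays give the first inequality in (21).

Hence $\mathbb E_\theta\overline h(\theta_n)$ decreases to a limit, which is harmonic by monotone convergence. For $0<v<\alpha$, we have $\mathbb E_\theta x_{1,n}^v\to0$, because $x_{1,n}\to0$ and its $\alpha$th moments are bounded. The limit is therefore $h$.

*Lower barrier.* Let $u=\sum_{k\notin B}p_k$ and $g=\eta\omega+\eta^2p_1$, so that $\eta^2u\le Cg$. Conditioning on the action as in (13) gives

$$
\begin{aligned}
\mathsf Dx_1^\alpha&=O(x_1^\alpha ug),\\
\mathbb E_t[e^{-\alpha\delta\theta_1}\delta\theta_1]&=-p_1[q\psi_1'(\alpha q)-\eta\omega+O(\eta^2p_1)]=-\psi_1'(\alpha)p_1+O(ug),\\
\mathbb E_t[e^{-\alpha\delta\theta_1}\delta\theta_k]&=\mathsf D\theta_k+O(\eta^2p_1p_k)=-\eta(\mu_2-\mu_k)p_k+O(ug),
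\end{aligned}\tag{22}
$$

where $k>1$ and $k\notin B$. The leading terms in the last two lines are nonpositive, and their sum is at most $-cg$.

Now $\theta_k-\bar\theta=\theta_k+|B|^{-1}\sum_{i\notin B}\theta_i$. For $k\notin B$, its increment has second moment $O(\eta^2u)=O(g)$. A second-order expansion yields

$$
\mathsf D(x_1^\alpha W)\le x_1^\alpha Wg\,(-c\nu+C\nu^2+Cu).
$$

Fix $\nu$ small. Since $e^{\bar\theta}\le Z$, we have $W\ge u$. Thus $\mathsf D(x_1^\alpha W)\le-cx_1^\alpha ug$ whenever $W$ is small. For large $C_3$, the first line of (22) shows that $x_1^\alpha(1-C_3W)$ has nonnegative drift wherever it is positive. This proves $\mathsf D\underline h\ge0$, and hence $\underline h\le h$.

*Positivity.* By harmonicity, it suffices to reach $\{C_3W<1\}$ with positive probability. We use an auxiliary bandit in which arm 2 is uniquely optimal.

If $\mathbb P(Y^{(2)}>0)>0$, condition arm 2 on positive rewards and give all other arms reward zero. Otherwise $\mu_2<0$, and every arm can yield a negative reward, arm 1 by (C1). In that case give arm 2 reward zero and condition the others on negative rewards.

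By Lemma 9, the auxiliary logits $\theta_k$, $k\ne2$, tend to $-\infty$ in probability. So the auxiliary chain reaches the required set. A zero reward leaves the logits unchanged, so its kernel is at most $C(P+\mathrm{Id})$, where $P$ is the original kernel. The original chain therefore also reaches that set with positive probability. □

### B.2 Long failures must be deep

**Lemma 11.** *Choose $\gamma$ sufficiently small. For $L\ge1$, put $\mathsf B=e^{\beta F(\theta)}+(1+x_1^\alpha)L^{K\beta-\alpha}$, with $x_1$ evaluated at $\theta$. For $w\ge2$ and every stopping time $\sigma\le\tau_L$,*

$$
\mathbb P_\theta(\tau_L<\infty)\le\overline h(\theta)L^{-\alpha}\le C(1+x_1^\alpha)L^{-\alpha},\tag{23}
$$

$$
\mathbb E_\theta[e^{\beta F_\sigma};\sigma<\infty]\le C\mathsf B,\qquad \mathbb P_\theta(H_{\tau_L}>w)\le C\mathsf Bw^{-\beta},\tag{24}
$$

$$
\mathbb P_\theta(H_\infty>w)\le Ce^{\beta F(\theta)}w^{-\beta}+C(1+x_1^\alpha)w^{-\kappa}.\tag{25}
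$$

*Proof.* Optional stopping of $\overline h$ gives (23). By (13) and (15), with $C$ independent of $\gamma$,

$$
\mathsf De^{\beta F}\le e^{\beta F}p_1\big[\psi_1(\beta(1+\Gamma))+C\gamma+Cp_1\big].
$$

Choose $\gamma$ small, and then a small threshold $p_*$. There are three cases.

- If $p_1\le p_*$ and $\Gamma\le K-3/2$, then $\beta(1+\Gamma)$ lies in a compact subset of $(0,\alpha)$. The drift is negative.
- If $p_1\le p_*$ and $\Gamma>K-3/2$, every $G'(z_j)$ exceeds $1/2$. Hence all $z_j\ge-C$ and $e^F\le Cx_1^K$. By (18), $x_1\ge1$ once $p_*$ is small.
- If $p_1>p_*$, then $F\le C$ and $\mathsf De^{\beta F}\le C\rho$ by (16).

For large $C_4$, the function $V=e^{\beta F}+C_4F$ therefore satisfies

$$
\mathsf DV\le Cx_1^{K\beta}p_1\mathbf 1\{x_1\ge1\}.
$$

For $n\ge0$, summing (14) from the first visit to $[e^n,e^{n+1})$ gives

$$
\mathbb E_\theta\sum_tp_{1,t}\mathbf 1\{e^n\le x_{1,t}<e^{n+1}\}\le C\,\mathbb P_\theta(\tau_{e^n}<\infty).
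$$

Sum over $n\le\log L$, using (23) and $K\beta>\alpha$. The expected positive drift of $V$ before $\tau_L$ is at most $C(1+x_1^\alpha)L^{K\beta-\alpha}$. Optional stopping and Fatou's lemma give the first bound in (24). Apply it at first passage times of $F$ and use Lemma 8 to get the second. Taking $L=w^{1/K}$ and adding (23) gives (25). □

If (C1) fails, then $\psi_1<0$ on $(0,\infty)$. For any $\beta>0$ the first case then applies to all $\Gamma$, so $V$ is a supermartingale. Lemma 8 shows that $H_\infty$ has all moments, as stated in Section 2.

### B.3 Deep failures have one shape

For $\Lambda>1$, define

$$
\mathcal K=\mathcal K(L,\Lambda)=\bigcup_{j\in B}\{\theta:\ L/\Lambda\le x_i\le\Lambda L\text{ for all }i\ne j\}.
$$

**Lemma 12.** *For large $\Lambda$ and $L\ge L_0(\Lambda)$, there is a stopping time $\sigma\ge\tau_L$, finite exactly when $\tau_L$ is, with $L/C\le x_{1,t}<CL$ for $\tau_L\le t\le\sigma$. As $L\to\infty$, uniformly in $\eta\in J$,*

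$$
\mathbb E[x_{1,\sigma}^\alpha;\sigma<\infty]\to h(\theta_0),\qquad L^\alpha\,\mathbb P(\sigma<\infty,\ \theta_\sigma\notin\mathcal K)\le C\Lambda^{-c}+o(1).\tag{26}
$$

*The constants $c,C$ do not depend on $\Lambda$. Moreover, $h_\eta(\theta_0)$ is continuous in $\eta$.*

*Proof.* Put $\epsilon_n=\mathbb E\overline h(\theta_n)-h(\theta_0)$, which decreases to zero. Bounded increments give $\tau_L\ge n(L):=\lfloor c\log L\rfloor$ for large $L$. By (21),

$$
\mathbb E\sum_{t\ge\tau_L}\big(x_1^\alpha p_1\omega+|\mathsf Dx_1^\alpha|\big)(\theta_t)\le C\epsilon_{n(L)}.\tag{27}
$$

*A short window.* Open a window at $\tau_L$. Close it just after the first round at which arm 1 is pulled or the sum of $p_1$ over the window reaches $\Lambda^{-1/4}$. It closes almost surely because $p_1\to1$. A round without a pull of arm 1 moves $\theta_1$ by $O(p_1)$. Thus $x_1\asymp L$ and $p_1\le C/L$ throughout the window.

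Let $\sigma$ be the first visit to $\mathcal K$ in the window, or its closing time if there is none. The process $x_{1,t\wedge\sigma}$ is bounded, and it tends to zero on $\{\sigma=\infty\}$. Therefore

$$
\mathbb E[x_{1,\sigma}^\alpha;\sigma<\infty]=x_{1,0}^\alpha+\mathbb E\sum_{t<\sigma}\mathsf Dx_1^\alpha(\theta_t)=h(\theta_0)+O(\epsilon_{n(L)}).
$$

By (23), the probability that the window opens and contains a pull of arm 1 is at most $C(\Lambda^{-1/4}+L^{-1})L^{-\alpha}$. A state in the window that lies outside $\mathcal K$ has one of the following three properties.

*(a) Some $x_i>\Lambda L$.* Then $e^F\ge c\Lambda L^K$ by (18). By (24) at level $CL$, the window contains such a state with probability at most $C\Lambda^{-\beta}L^{-\alpha}$.

*(b) A most probable arm lies outside $B$.* It is not arm 1, so $\omega\ge c$. By (27),

$$
\mathbb E\sum_{\text{window}}p_1\mathbf 1_{(b)}\le C\,\mathbb E\sum_{\text{window}}p_1\omega\le C\epsilon_{n(L)}L^{-\alpha}.
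$$

*(c) Some $j>1$ has $p_j\le1/2$ and $x_j<L/\Lambda$.* Consider $f=(x_j/L+1/\Lambda)^{1/2}$ as a function of $\theta_j$. It has $f'=-x_j/(2Lf)$ and $f''\ge|f'|/2$, and $|f'|$ changes by a bounded factor in one step. Hence

$$
\mathsf Df\ge|f'|\,p_j\Big[\eta(\mu_2-\mu_j-\omega)+c(1-p_j)^2\,\mathbb E(Y^{(j)})^2\Big].
$$

Because $\mu_2\ne0$, the quantities $\mu_2-\mu_j$ and $\mathbb E(Y^{(j)})^2$ are not both zero. In the window, $|f'|p_j=x_1p_1/(2Lf)\asymp p_1/f$. It follows that

$$
\mathsf Df\ge\sqrt\Lambda\,p_1\big[c\,\mathbf 1\{p_j\le1/2,\ x_j<L/\Lambda\}-C\omega\big].
$$

On the other hand, $\mathbb E_t|\delta x_j|\le Cx_jp_j=Cx_1p_1$. The total variation of $x_j/L$ over the window thus has conditional mean at most $C$. The change in $f$ is at most the square root of that variation. Summing the drift, first to a finite time, and then summing over $j$ gives

$$
\mathbb E\sum_{\text{window}}p_1\mathbf 1_{(c)}\le C(\Lambda^{-1/2}+\epsilon_{n(L)})L^{-\alpha}.
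$$

Suppose that $\theta_\sigma\notin\mathcal K$, that arm 1 is not pulled in the window, and that (a) does not occur. Then states of types (b) and (c) carry $p_1$-mass at least $\Lambda^{-1/4}$. Markov's inequality proves the second part of (26), with error $C_\Lambda\epsilon_{n(L)}+C/L$.

*Uniformity.* Fix $\eta$. On $\mathcal K$, $W\to0$ uniformly as $L\to\infty$. Since $\underline h$ is subharmonic,

$$
h(\theta_0)\ge\sup_n\mathbb E\underline h(\theta_n)\ge\mathbb E[\underline h(\theta_\sigma);\sigma<\infty]\ge h(\theta_0)-C\Lambda^{-c}-o(1).
$$

Thus $h(\theta_0)=\sup_n\mathbb E\underline h(\theta_n)=\inf_n\mathbb E\overline h(\theta_n)$. Each finite-time expectation is continuous in $\eta$, so $h_\eta(\theta_0)$ is both lower and upper semicontinuous. Dini's theorem now makes $\epsilon_n\to0$ uniform on $J$. □

## C THE SELF-SIMILAR LIMIT AND THE EXACT TAIL

### C.1 The limit processes

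For $i\ne2$, let $\xi_i$ be independent Lévy processes with drift $\eta\mu_2$ and unit-rate jumps $-\eta Y^{(i)}$. Then $\mathbb Ee^{v\xi_i(u)}=e^{u\psi_i(v)}$. The processes of Section 4 are their Lamperti transforms:

$$
X_i\Big(y_i\int_0^ue^{\xi_i(v)}dv\Big)=y_ie^{\xi_i(u)}.
$$

They are self-similar, meaning that $kX(\cdot/k)$ under $\mathbf P_y$ has law $\mathbf P_{ky}$.

For $i\ge3$, $\xi_i$ has nonnegative mean, so $X_i$ stays in a compact subset of $(0,\infty)$ on bounded time intervals. The mean of $\xi_1$ is $-\eta\Delta$, so $\zeta=y_1\int_0^\infty e^{\xi_1}<\infty$ and $X_1(\zeta-)=0$.

The law $\mathbf P^\uparrow$ is the tilt by the martingale $e^{\alpha\xi_1}$. It gives $\xi_1$ exponent $\psi_1(\alpha+\cdot)$ and mean $\psi_1'(\alpha)>0$. Applying the tilt at the Lamperti stopping time shows that, for $\Xi\ge0$ determined by the paths up to time $s$,

$$
\mathbf E_y[\Xi;\,s<\zeta]=y_1^\alpha\,\mathbf E_y^\uparrow[\Xi\,X_1(s)^{-\alpha}].\tag{28}
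$$

Since $\mu_2\ne0$, none of these Lévy processes is arithmetic. We use four published facts about a non-arithmetic Lévy process $\xi$ with bounded jumps, exponent $\psi$, mean $m$ and Lamperti transform $X$.

- **(L1)** If $m\ge0$, then as $y\downarrow0$, $X$ converges in the Skorokhod topology to a self-similar process that is almost surely positive at each positive time (Caballero & Chaumont, 2006; Chaumont et al., 2012, Theorem 4 and Remark 3).
- **(L2)** If $m>0$, then $\mathbf E_0f(X(1))=m^{-1}\mathbb E[\mathcal I^{-1}f(1/\mathcal I)]$ for $f\ge0$, where $\mathcal I=\int_0^\infty e^{-\xi}$ (Bertoin & Yor, 2005, Theorem 6; Chaumont et al., 2012, Remark 4).
- **(L3)** If $\psi(\alpha)=0$ for some $\alpha>0$, then $\mathbb P(\int_0^\infty e^\xi>u)\le Cu^{-\alpha}$ (Bertoin & Yor, 2005, Corollary 5).
- **(L4)** If $m\ge0$, then $\mathbf E_yX(s)=y+\psi(1)s$ and $\mathbf E_yX(s)^n\le C_n(y+s)^n$ for integers $n\ge1$ (Bertoin & Yor, 2005, equation (21)).

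In (L4), $X$ is a submartingale, so Doob's inequality extends the moment bound to its running supremum. Uniform integrability gives $\mathbf E_0X(1)=\psi(1)$.

### C.2 Decoupling

**Lemma 13.** *Let $\ell\to\infty$ along a sequence on which the rates converge to $\eta>0$. Suppose the starting points satisfy $x_i/\ell\to y_i\in(0,\infty)$ for $i\ne2$, and that $T/\ell^K\to\vartheta\in[0,\infty]$, with $T=\infty$ allowed. Then $H_T/\ell^K$ converges in law to $\min\{\vartheta,A_\zeta\}$ under $\mathbf P_y$.*

*Proof.* The vector $U=(x_i/\ell)_{i\ne2}$ determines $\theta$. Uniformly for $U$ in a compact subset of $(0,\infty)^{K-1}$, we have $Z=\prod_{i\ne2}x_i+O(1/\ell)$, and so

$$
\ell^Kp_i=\frac{1+o(1)}{U_i\prod_kU_k}\qquad(i\ne2).
$$

A pull of arm 2 adds $\eta Y^{(2)}p_i$ to each $\log U_i$. A pull of arm $i\ne2$ adds $-\eta Y^{(i)}$ to $\log U_i$, up to $O(\ell^{-K})$ in every coordinate. For smooth $f$, locally uniformly,

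$$
\ell^K\mathsf Df\to\frac1{\prod_kU_k}\sum_{i\ne2}\left[\eta\mu_2\,\partial_if+\frac{\mathbb Ef(\dots,U_ie^{-\eta Y^{(i)}},\dots)-f(U)}{U_i}\right].
$$

This is the generator of $X$ time-changed by the inverse of $A$.

To localize, evaluate the probabilities at a smooth bounded truncation of $\log U$ that is the identity on a large cube. In logarithmic coordinates, the modified limit has smooth bounded drift, bounded jumps and smooth bounded jump rates. It is Feller with core $C_c^\infty$, and the generators converge uniformly on that core. This implies Skorokhod convergence of the modified chains with time step $\ell^{-K}$ (Kallenberg, 2002, Theorem 19.28). They agree with the original chains until the cube is left.

Fix $\varepsilon>0$. Choose $N$ so that, with probability at least $1-\varepsilon$, all $X_i\le N$ before $\zeta$, and $X_i\ge1/N$ before $\zeta$ for $i\ge3$. Stop when the first coordinate falls below a small level $\chi$, taking the cube large in terms of $N$ and $\chi$. For all but countably many $\chi$, the passage time and the stopped path converge in law. The limiting passage time increases to $A_\zeta$ as $\chi\downarrow0$.

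Before passage, each increment of $H$ is $1+o(1)$. At passage, (18) gives $e^F\le C\chi N^{K-1}\ell^K$, outside an event of probability $\varepsilon+o(1)$. By (19), the remaining occupancy then exceeds $\varepsilon\ell^K$ with probability at most $C(\chi N^{K-1}/\varepsilon)^{\beta_0}$. Let $\chi\downarrow0$, and then $\varepsilon\downarrow0$. □

### C.3 The tail in the limit model

**Lemma 14.** *We have $0<\mathfrak c_\eta<\infty$. For each $u>0$, as $y\to0$ with all ratios $y_i/y_1$ in a fixed compact subset of $(0,\infty)$,*

$$
y_1^{-\alpha}\,\mathbf P_y(A_\zeta>u)\to\mathfrak c_\eta u^{-\kappa}.
$$

*Proof.* Let $k_-$ and $k_+$ be the lower and upper limits for $u=1$. By scaling, the limits for general $u$ are $k_\pm u^{-\kappa}$. Lemma 13, (18) and (25) give $\mathbf P_y(A_\zeta>1)\le C(|y|^{K\beta}+y_1^\alpha)$, so $k_+<\infty$.

Fix $\varepsilon,\chi\in(0,1)$ and define

$$
\mathcal J=\int_0^\zeta\mathbf 1\{1<A_s<1+\varepsilon\}\min\{1,(X_1(s)/\chi)^\alpha\}\,dA_s,\qquad \mathcal S=\int_0^\zeta\mathbf 1\{X_1(s)\le\chi\}\,dA_s.
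$$

Then

$$
(\varepsilon-\varepsilon^2)\,\mathbf 1\{A_\zeta>1+\varepsilon,\ \mathcal S\le\varepsilon^2\}\le\mathcal J\le\varepsilon\,\mathbf 1\{A_\zeta>1\}.\tag{29}
$$

*Time at small $X_1$ is negligible.* We have $\mathcal S\le\chi\zeta\prod_{i\ge3}\sup_{s\le\zeta}X_i(s)$, and the processes in this product are independent of $\zeta$. Take an integer $n$ with $(K-1)n>\alpha$. By (L4),

$$
\mathbf P_y(\mathcal S>\varepsilon^2\mid\zeta)\le\min\{1,\ C_\varepsilon\chi^n(|y|+\zeta)^{(K-1)n}\}.
$$

By (L3) and $|y|\le Cy_1$, we have $\mathbf P_y(|y|+\zeta>v)\le C(y_1/v)^\alpha$ for all $v>0$. Integration gives

$$
\mathbf P_y(\mathcal S>\varepsilon^2)\le C_\varepsilon\,y_1^\alpha\chi^{\alpha/(K-1)}.\tag{30}
$$

*The main term.* By (28),

$$
y_1^{-\alpha}\mathbf E_y\mathcal J=\mathbf E_y^\uparrow\int_0^\infty\mathbf 1\{1<A_s<1+\varepsilon\}\max\{X_1(s),\chi\}^{-\alpha}\,\Pi_s\,ds.
$$

The integral is at most $\varepsilon\chi^{-\alpha}$. Under $\mathbf P_0^\uparrow$, the clock $A$ is strictly increasing, and it is unbounded by scaling. At such paths the integral is a continuous functional, because Skorokhod convergence gives local boundedness and convergence at almost every time. By (L1), the expectation converges to its value at $y=0$.

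As $\chi\downarrow0$, that value increases to

$$
\int_0^\infty s^{K-1-\alpha}\,\mathbf E_0^\uparrow\big[X_1(1)^{-\alpha}\Pi_1\mathbf 1\{1<s^KA_1<1+\varepsilon\}\big]ds=\mathfrak c_\eta\int_1^{1+\varepsilon}t^{-\kappa}dt.
$$

Here we used self-similarity and then substituted $t=s^KA_1$. Combining this with (29) and (30),

$$
(\varepsilon-\varepsilon^2)(1+\varepsilon)^{-\kappa}k_+\le\mathfrak c_\eta\int_1^{1+\varepsilon}t^{-\kappa}dt\le\varepsilon k_-.
$$

Divide by $\varepsilon$ and let $\varepsilon\downarrow0$ to obtain $k_-=k_+=\mathfrak c_\eta$. Positivity follows from (6). □

### C.4 Proof of Theorem 1

The claims about $h$ are in Lemma 10. Take any sequence along which $w\to\infty$, the rates converge to $\eta$, and $T/w\to\vartheta\in[0,\infty]\setminus\{1\}$. Before passing to the limit, $\alpha$ and $\kappa$ refer to the current rate. It suffices to prove

$$
w^\kappa\,\mathbb P(H_T>w)\to a_\eta\mathbf 1\{\vartheta>1\},
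$$

since convergence along all such sequences implies both uniformity and continuity of $a_\eta$.

Fix small $\varepsilon,\chi>0$ and large $\Lambda$. Put $\ell=w^{1/K}$ and $L=\chi\ell$, and take $\sigma$ and $\mathcal K$ from Lemma 12. Note that $\sigma\le\tau_{CL}$ and $w^\kappa=\ell^\alpha$. Limits are taken in the order $w\to\infty$, $\chi\downarrow0$, $\Lambda\to\infty$, $\varepsilon\downarrow0$.

*Starting from $\mathcal K$.* By (C2), we may relabel the leading arm as arm 2. The other rescaled coordinates lie in the compact cube $[\chi/\Lambda,\chi\Lambda]^{K-1}$. Suppose $T'/w\to\vartheta'$ and $0<u\ne\vartheta'$. Lemmas 13 and 14, compactness and the portmanteau theorem show that

$$
\lim_{\chi\downarrow0}\ \limsup_{w\to\infty}\ \sup_{\theta\in\mathcal K}\Big|w^\kappa x_1^{-\alpha}\,\mathbb P_\theta(H_{T'}>uw)-\mathfrak c_\eta u^{-\kappa}\mathbf 1\{u<\vartheta'\}\Big|=0.\tag{31}
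$$

Atoms of $A_\zeta$ cause no difficulty, since by monotonicity in $u$, Lemma 14 also holds for $\{A_\zeta\ge u\}$.

*Upper bound.* By (24),

$$
w^\kappa\,\mathbb P(H_\sigma>\varepsilon w)\le C_\varepsilon\chi^{K\beta-\alpha}.\tag{32}
$$

Apply (25) at $\sigma$, and then (24) and (26). This gives

$$
w^\kappa\,\mathbb P(\sigma<\infty,\ \theta_\sigma\notin\mathcal K,\ H_\infty-H_\sigma>w/2)\le C\chi^{K\beta-\alpha}+C\Lambda^{-c}+o(1).
$$

Outside these two events, $H_T>w$ requires $\sigma<\infty$, $\theta_\sigma\in\mathcal K$ and $H_{\sigma+T}-H_\sigma>(1-\varepsilon)w$. The strong Markov property, (26) and (31) now give

$$
\limsup w^\kappa\,\mathbb P(H_T>w)\le a_\eta\mathbf 1\{\vartheta>1\}.
$$

*Lower bound.* Let $\vartheta>1+7\varepsilon$. We first show that late entries carry little weight. Suppose $6\varepsilon w<\sigma<\infty$.

If $x_{1,t}\ge1$ for all $\varepsilon w\le t<\sigma$, then each of those rounds adds at least $1/4$ to $H$. Hence $H_\sigma>\varepsilon w$, an event controlled by (32).

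Otherwise $x_1$ is below one at some time after $\varepsilon w$ and later reaches $L$. On $\{x_1<1\}$ we have $\overline h\le Cx_1^{v_0}$. By (23) and optional stopping in (14), this event has probability at most $CL^{-\alpha}\mathbb Ex_{1,\lceil\varepsilon w\rceil}^{v_0}$. The expectation decreases to zero, uniformly on $J$ by Dini's theorem. Therefore

$$
\mathbb E[x_{1,\sigma}^\alpha;\ 6\varepsilon w<\sigma<\infty]\le C_\varepsilon\chi^{K\beta}+o(1).
$$

With $T'=\lfloor(1+\varepsilon)w\rfloor$, the event $\{H_T>w\}$ eventually contains

$$
\{\sigma\le6\varepsilon w,\ \theta_\sigma\in\mathcal K,\ H_{\sigma+T'}-H_\sigma>w\}.
$$

Equations (26) and (31) give $\liminf w^\kappa\mathbb P(H_T>w)\ge\mathfrak c_\eta h(\theta_0)=a_\eta$. □

## D THE DISTRIBUTION AND MEAN OF REGRET

### D.1 Proof of Theorem 2

Let $S_T=\sum_{t<T}r_t$, and define the martingales

$$
M_T=\widehat R_T-S_T,\qquad M_T'=\frac{\theta_{1,T}-\theta_{1,0}}\eta-\sum_{t<T}p_{1,t}r_t.
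$$

Both have bounded increments with conditional variance at most $Cr_t$. We have

$$
S_T=m_\eta\log T+\mathcal E_T+\Delta H_T-M_T',\qquad \widehat R_T=S_T+M_T,\tag{33}
$$

where $\mathcal E_T=(\theta_{1,T}-\theta_{1,0})/\eta-m_\eta\log T$. By Lemma 9, $\mathcal E_T$ has exponential tails uniformly in $T$.

*Gaussian limit.* By (19), $H_\infty<\infty$ almost surely. Put $Q_i=\sum_{t<T}p_{i,t}$. For $i>1$, (12) writes $\theta_{i,T}-\theta_{i,0}$ as $-\eta\Delta_iQ_i+O(H_\infty)$ plus a martingale with predictable variation at most $CQ_i$. That martingale is $o(Q_i)+O(1)$ almost surely. Lemma 9 then gives $Q_i/\log T\to1/(K\eta\Delta_i)$ in probability.

The increment of $M-M'$ is the centered version of $\Delta_{I_t}-Y_t(\mathbf 1\{I_t=1\}-p_{1,t})$. Its conditional variance is

$$
\sum_{i>1}p_{i,t}\,\mathbb E(Y^{(i)}+\Delta_i)^2+O(q_t^2),
$$

and $\mathbb E(Y^{(i)}+\Delta_i)^2=\operatorname{Var}Y^{(i)}+\mu_1^2$. So the predictable variation divided by $\log T$ converges in probability to the variance in (8). Bounded increments give the Lindeberg condition. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) and (33) prove (8).

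*Pareto tail.* Write $z=z_T$, $k=(\kappa+1)\log z$ and $u=\sqrt{k/(z+\log T)}$. The growth assumption gives $u\to0$ and

$$
k/u=u(z+\log T)=o(z).
$$

The processes $\exp(\pm uM_t-Cu^2S_t)$ are supermartingales, and likewise for $M'$. Outside an event of probability $o(z^{-\kappa})$, we therefore have

$$
|\mathcal E_T|\le\sqrt z,\qquad |M_T|+|M_T'|\le CuS_T+2k/u.
$$

On this event, (33) first gives $S_T\le C(\log T+z+H_T)$, and then

$$
\widehat R_T-m_\eta\log T=(1+o(1))\Delta H_T+o(z),
$$

with deterministic bounds on the errors. Theorem 1 proves both claims in part 2. □

### D.2 Proof of Theorem 3

By (2) and Lemma 9, $R_T=m_\eta\log T+\Delta\mathbb EH_T+O(1)$ uniformly on $J$. Since $H_T\le CT$,

$$
\mathbb EH_T=\int_0^{CT}\mathbb P(H_T>w)\,dw.
$$

Apply Theorem 1 and (25) on three ranges.

- On $[w_0,(1-\varepsilon)T]$, for large $w_0=w_0(\varepsilon)$, the integrand is within $\varepsilon w^{-\kappa}$ of $a_\eta w^{-\kappa}$.
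- The range $[(1-\varepsilon)T,(1+\varepsilon)T]$ contributes $O(\varepsilon T^{1-\kappa})$.
- The range above $(1+\varepsilon)T$ contributes $o(T^{1-\kappa})$.

Since $T^{1-\kappa}\le C\Phi_\kappa(T)$, rescaling $\varepsilon$ proves (10) and the three regimes.

It remains to evaluate $\mathfrak c_{\eta_c}$. At $\eta_c$ we have $\kappa=1$ and $\alpha=K$, so $A_1$ disappears from (6). Independence and (L4) give

$$
\mathfrak c_{\eta_c}=\frac1K\,\mathbf E_0^\uparrow[X_1(1)^{1-K}]\prod_{i=3}^K\psi_i(1).
$$

By (L2), the remaining expectation is $\mathbb E\mathcal I^{K-2}/\psi_1'(K)$, where $\mathcal I$ belongs to the tilted process. For $1\le k\le K-2$, that process satisfies $\mathbb Ee^{-k\xi_1(u)}=e^{u\psi_1(K-k)}$, with $\psi_1(K-k)<0$. Expand $\mathcal I^{K-2}$ over ordered times and use independent increments:

$$
\mathbb E\mathcal I^{K-2}=\frac{(K-2)!}{\prod_{k=2}^{K-1}(-\psi_1(k))}.
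$$

Finally $K\psi_1'(K)=\lambda\phi_1'(\lambda)$, which proves (11). □

### D.3 Proof of Proposition 4

Let $s_2=\mathbb E(Y^{(1)})^2$. It stays bounded away from zero, since $\mu_1\to\mu_2\ne0$. Uniformly for small $v$,

$$
\phi_1(v)=-\Delta v+s_2v^2/2+O(v^3).
$$

Thus (C1) holds for small $\Delta$, and $\lambda\sim2\Delta/s_2$. Take $\eta=\eta_c\asymp\Delta$. Then

$$
\lambda\phi_1'(\lambda)\asymp\eta^2,\qquad -\phi_1(k\eta)\asymp\eta^2\ \ (2\le k<K),\qquad \phi_j(\eta)\asymp\eta\ \ (j\ge3).
$$

Hence $m_*\asymp\Delta^{-1}$ and $d_*\asymp\Delta^{1-K}h(\theta_0)$. It remains to bound $h(\theta_0)$ from below.

Here $\alpha=K$ and $\Delta=O(\eta)$. Also $|\psi_1'|+|\psi_1''|\le C\eta^2$ on $[0,K]$, and $\psi_1'(K)\ge c\eta^2$. The estimates (22) and the rest of the lower-barrier argument therefore hold uniformly for small $\Delta$. So one fixed function,

$$
\underline h=x_1^K\Big(1-C_3\sum_{k\ne2}(x_2/x_k)^\nu\Big)_+,
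$$

satisfies $h(\theta_0)\ge\mathbb E\underline h(\theta_n)$ for all $n$ and all small $\Delta$.

Over $s/\eta$ steps, the martingale part of $\theta$ has variance $O(s\eta)$. By Grönwall's inequality, $\theta_{\lfloor s/\eta\rfloor}$ converges in probability to the solution at time $s$ of the mean-drift equation with $\mu_1=\mu_2$. In the $x$ coordinates, this equation reads

$$
\dot x_1=\dot x_2=-\omega/Z,\qquad \dot x_k=(\mu_2-\mu_k-\omega)/Z\quad(k\ge3).
$$

The difference $x_1-x_2$ stays equal to its initial value $D>0$.

We must have $\int_0^\infty ds/Z=\infty$. Otherwise every $x_i$ would be bounded, and $\prod_ix_i=1$ would make $Z$ bounded, a contradiction. Hence $x_k-x_2\to\infty$ for $k\ge3$. The product constraint and $x_1\ge D$ now force $x_2\to0$ and $x_1\to D$. So $\underline h\to D^K$ along the solution. Fatou's lemma at fixed $s$, followed by $s\to\infty$, gives $\liminf_{\Delta\downarrow0}h(\theta_0)\ge D^K$. □

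### D.4 Proofs of the corollaries

*Corollary 5.* Write $\kappa=1+\epsilon$ and $z=\epsilon\log T$. Then

$$
m_\eta\log T=m_*\log T+m_*z,\qquad \Phi_\kappa(T)=\frac{1-e^{-z}}z\log T.
$$

If $\epsilon\to0$ and $z\to\infty$, then (10) and continuity of $a_\eta$ give

$$
R_T-m_*\log T=m_*\epsilon\log T+\frac{d_*+o(1)}\epsilon.\tag{34}
$$

The choice $\epsilon=\sqrt{d_*/(m_*\log T)}$ attains the claimed value.

Now consider minimizers. If $z$ is bounded above along a subsequence, then $\Phi_\kappa(T)\ge c(1+|z|)\log T$. Since $\inf_Ja_\eta>0$, (10) makes $R_T-m_*\log T$ at least $c\log T$, which is not optimal. So $z\to\infty$. Equation (10) and optimality also give $m_*z\le C\sqrt{\log T}$, so $\epsilon\to0$. Thus (34) applies to the minimizers. The arithmetic–geometric mean inequality and its equality case give both claims. □

*Corollary 6.* At $\eta_c$, both martingales in (33) have second moment $O(R_T)=O(\log T)$. Hence

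$$
\mathbb E|\widehat R_T-m_*\log T-\Delta H_T|=O(\sqrt{\log T}),
$$

and it suffices to average $H_T$. Truncate at $u=n_T\sqrt{\log T}$. By (25), some run exceeds $u$ with probability at most $Cn_T/u\to0$. The truncated average has variance at most $Cu/n_T=o(\log^2T)$. By Theorem 1 and (25), its mean is

$$
\int_0^u\mathbb P(H_T>w)\,dw\sim a_{\eta_c}\log\min\{u,T\}\sim a_{\eta_c}\min\{\varsigma,1\}\log T.
$$

Chebyshev's inequality completes the proof. □
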